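# Limits of Network Splitting: Sharp Bounds for First-Order Single Level Architecture Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable architecture search is a bilevel problem. Relaxed architecture search (RARTS) replaces it by the minimization of one objective, built from the loss values of two coupled networks, so that no second derivative is needed. We determine how many networks such an objective requires, allowing arbitrary couplings, auxiliary variables and nonlinear combinations of the losses. For smooth problems with $d$ weights and a strongly convex training loss, the number needed to obtain a nearly optimal architecture is exactly $d+1$. For an $\epsilon$-stationary architecture in high dimension, it is $\Theta(\epsilon^{-2})$. Moreover, whenever the number of networks is at most half the dimension, the objective must be minimized to $\Omega(\epsilon^{-2})$ bits of precision, which is tight up to a logarithm. A related bound covers sampled and randomized objectives. Even quadratic problems of condition number $\kappa$ need $\Theta(\sqrt\kappa\log(1/\epsilon))$ networks. In contrast, two networks are known to suffice if one of them is allowed to maximize.

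## I. Introduction

Differentiable architecture search (DARTS) [2] chooses architecture parameters $\alpha\in\mathbb R^m$ by solving

$$\min_\alpha\ \Phi(\alpha):=L_v(w^*(\alpha),\alpha),\qquad w^*(\alpha)=\arg\min_{w\in\mathbb R^d}L_t(w,\alpha),\tag{1}$$

where $L_t$ and $L_v$ are the training and validation losses. The gradient of $\Phi$ contains second derivatives of $L_t$. Dropping them leads to wrong limits, and computing them is costly.

Xue, Qi and Xin [1] proposed a way around this difficulty. Their method, RARTS, splits the network into two copies and minimizes

$$L_v(y,\alpha)+\lambda L_t(w,\alpha)+\tfrac\beta2\|y-w\|^2\tag{2}$$

over all variables. Since (2) contains only loss values, its gradient contains only first derivatives. Since it is a minimization, the usual descent analysis applies.

They proved subsequential convergence to critical points of (2). They also showed that on the model $L_v=\alpha w-2\alpha+1$, $L_t=(w-\alpha)^2$, the equilibrium approaches the true solution $\alpha=1$ as $\lambda,\beta\to\infty$.

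This agreement depends on the model. Adding $\alpha^2$ to $L_t$ leaves (1) unchanged, but moves the equilibrium to $\alpha=2/(2+2\lambda-\frac1{2\lambda}-\frac1\beta)$, which tends to $0$. One may hope that a better coupling, or a few more copies, would give a correct objective of the same kind.

Our *main contribution* is to show that no such repair exists, and to find the true cost of a single level formulation:

- A nearly optimal architecture requires exactly $d+1$ networks, once $m\ge\log_2(d+2)$. With $d$ networks, even global minimization leaves a constant error (Theorems 1 and 3).
- An $\epsilon$-stationary architecture requires $\Theta(\epsilon^{-2})$ networks when $d$ and $m$ are large. With any number of networks up to $\min\{d,m\}/2$, the objective must be minimized to accuracy $2^{-\Omega(\epsilon^{-2})}$. With $d+1$ networks, accuracy of order $\epsilon^2$ is enough (Theorems 1 and 4).
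- Sampled and randomized objectives need the same exponential accuracy, unless their sensitivity to the loss values grows with the square root of the dimension (Theorem 5).
- On quadratic problems, $k$ networks achieve no more in the worst case than $k+2$ steps of Chebyshev iteration (Theorem 2).

## II. Related work

### A. Single level and first-order formulations

Joint training of weights and architecture uses one network and is analyzed in [3]. RARTS uses two. The convergence results in [1], [3] concern the single level objective itself, rather than (1).

Two known reformulations do approximate (1). The penalty $L_v+\lambda\|\nabla_wL_t\|^2$ [4] is a pure minimization, but its gradient contains second derivatives. The value function penalty

$$\min_{\alpha,y}\max_w\ L_v(y,\alpha)+\lambda\big(L_t(y,\alpha)-L_t(w,\alpha)\big)\tag{3}$$

uses two networks and only first derivatives, and has error $O(1/\lambda)$ [5], [6]. However, one network maximizes. Equilibrium propagation [7] uses the same contrast. Our two upper bounds adapt these reformulations.

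### B. Lower bounds

Recent work bounds the oracle complexity of (1) with exact gradients [8] and stochastic gradients [9], [10]. Such results do not bound the size of a reformulation. For instance, ordinary smooth minimization takes order $\epsilon^{-2}$ queries, yet its objective has one network. Polynomial bilevel programs are $\Sigma_2^p$-hard [11], which is a conditional obstruction for general lower levels. Our bounds are unconditional and concern well-conditioned lower levels. We know of no earlier lower bound on the number of loss evaluations in a single level reformulation.

Several ingredients have precedents. Lemma 2 is a version of the standard argument against decision lists [12] and rectangle overlays [13]. Exponentially separated priorities appear in Beigel's work on perceptrons [14]. Our quadratic chain is modeled on [15], our smooth gates on [16], and our choice of spectrum on [17].

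## III. Methodology

### A. Splitting into $k$ networks

Fix a sufficiently large absolute constant $\ell$. Let $\mathcal P$ be the class of problems $P=(L_v,L_t)$ on $\mathbb R^d\times\mathbb R^m$ such that:

1. $\nabla L_v$, $\nabla L_t$ and the Jacobian of $\nabla_wL_t$ are $\ell$-Lipschitz;
2. $L_t$ is $\frac12$-strongly convex in $w$, and $L_v$ is $\ell$-Lipschitz in $w$;
3. $\Phi\ge-\ell$, and both losses and their gradients are bounded by $\ell$ at the origin.

Throughout, $0<\epsilon\le\frac12$. The letters $c,C$ denote positive constants independent of $d,m,k,\epsilon$. Under these assumptions, $w^*$ and $\nabla\Phi$ are $C$-Lipschitz [18], and

$$\nabla\Phi=\nabla_\alpha L_v-\nabla^2_{\alpha w}L_t\,(\nabla^2_{ww}L_t)^{-1}\nabla_wL_v\quad\text{at }(w^*(\alpha),\alpha).\tag{4}$$

We call $\alpha$ *$\epsilon$-optimal* if $\Phi(\alpha)\le\inf\Phi+\epsilon$, and *$\epsilon$-stationary* if $\|\nabla\Phi(\alpha)\|\le\epsilon$.

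**Definition.** A *$k$-network objective* consists of a set $Z$, an output map $\hat\alpha:Z\to\mathbb R^m$, and functions $L_P:Z\to\mathbb R\cup\{+\infty\}$. The value $L_P(z)$ must be determined by $z$ and by the values of $L_v$ and $L_t$ at $k$ points $(w_i,\alpha_i)$, called *networks*. Each network may depend on $z$ and on the loss values at earlier networks.

The set $Z$ is arbitrary, and no continuity is required. The networks need not share an architecture, and the value $+\infty$ allows hard constraints. The whole construction may depend on $d,m,\epsilon$. Objective (2) has $k=2$.

Write $V(P)=\inf_zL_P(z)$. We assume that these optimal values are bounded over the problem class, and rescale so that $V(P)\in[0,1]$. A *$\delta$-minimizer* is a point with $L_P(z)\le V(P)+\delta$.

The objective is *valid with tolerance $\delta>0$* for a goal, such as $\epsilon$-stationarity, if on every problem the output of every $\delta$-minimizer meets the goal.

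This is weaker than a guarantee about critical points. Suppose $Z$ is a Euclidean space, $\nabla L_P$ is $\beta$-Lipschitz, and all points with $\|\nabla L_P\|\le\tau$ have correct output. Since $\|\nabla L_P\|^2\le2\beta(L_P-V(P))$, the objective is valid with tolerance

$$\delta=\tau^2/(2\beta).\tag{5}$$

Our lower bounds therefore apply to such guarantees as well.

### B. Two valid objectives

We first note that a finite sequence of minimizations can be packed into one.

**Lemma 1.** Let $F_j(z_1,\dots,z_j)\in[-R,R]$ for $1\le j\le J$, where the variables range over a product set. For $0<a\le R$, put $\gamma=a/(8R)$. At every $(a\gamma^J/2)$-minimizer of $\sum_j\gamma^jF_j$, each $z_j$ minimizes $F_j(z_1,\dots,z_{j-1},\cdot)$ to within $a$.

*Proof.* Changing $z_j$ leaves the earlier terms fixed and changes the sum of the later terms by at most $4R\gamma^{j+1}$. So the gap at stage $j$ is at most $a\gamma^{J-j}/2+4R\gamma\le a$. ∎

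**Theorem 1.** On $\mathcal P$:

(a) There is a $(d+1)$-network objective valid for $\epsilon$-optimality with tolerance $c\epsilon$, and one valid for $\epsilon$-stationarity with tolerance $c\epsilon^2$.

(b) There is an objective with at most $C\epsilon^{-2}$ networks that is valid for $\epsilon$-stationarity with tolerance $\exp(-C\epsilon^{-2}\log(1/\epsilon))$.

*Proof.* (a) Let $h=1/(\lambda\sqrt d)$, and define

$$L=L_v+\tfrac\lambda2\|r\|^2,\qquad r_i=\frac{L_t(w+he_i,\alpha)-L_t(w,\alpha)}h\quad(1\le i\le d).$$

Then $\|r-\nabla_wL_t\|\le\ell/\lambda$, so $\|w-w^*\|\le2\|r\|+2\ell/\lambda$. Hence

$$L\ge\Phi-2\ell\|r\|-2\ell^2/\lambda+\tfrac\lambda2\|r\|^2\ge\Phi-4\ell^2/\lambda.$$

Also $L(w^*,\alpha)\le\Phi(\alpha)+\ell^2/\lambda$. Every $\delta$-minimizer is therefore $(\delta+5\ell^2/\lambda)$-optimal. Both claims follow by choosing $\lambda$, since $\|\nabla\Phi\|^2\le C(\Phi-\inf\Phi)$ and $|\inf L|\le C$.

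(b) Let $\nu=c\epsilon$, $I=\lceil\nu^{-2}\rceil$, $\alpha_0=0$ and $\alpha_{i+1}=\alpha_i+s_i$. For $0\le i<I$, introduce three stages with variables $w_i,y_i,s_i$ and respective objectives

$$L_t(w_i,\alpha_i),\qquad (L_t+\nu L_v)(y_i,\alpha_i),\qquad \psi_i(\alpha_i+s_i)+\beta\|s_i\|^2,$$

where

$$\psi_i(\alpha)=L_v(y_i,\alpha)+\big(L_t(y_i,\alpha)-L_t(w_i,\alpha)\big)/\nu.$$

Restrict $s_i$ to the unit ball. Restrict $w_i,y_i$ to a ball of radius $CI$, which contains their exact minimizers. All stages are then bounded by a polynomial in $1/\nu$. Lemma 1 with $a=\nu^4$ gives an objective with $4I$ networks and the stated tolerance. The output is the $\alpha_i$ with the smallest $\|s_i\|$.

The exact minimizer $y^*$ of the second stage satisfies $\nabla_wL_t=-\nu\nabla_wL_v$. Thus $\|y^*-w^*\|\le2\ell\nu$. By strong convexity, $w_i$ and $y_i$ are within $C\nu^2$ of $w^*$ and $y^*$. Taylor expansion at $(w^*(\alpha_i),\alpha_i)$ gives

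$$(y_i-w_i)/\nu=-(\nabla_{ww}^2L_t)^{-1}\nabla_wL_v+O(\nu).$$

Write the difference in $\psi_i$ as an integral of $\nabla_wL_t$ along the segment from $w_i$ to $y_i$. This shows that $\nabla\psi_i$ is $C$-Lipschitz and, by (4), that $\nabla\psi_i(\alpha_i)=g_i+O(\nu)$, where $g_i=\nabla\Phi(\alpha_i)$.

Consequently the increments of both $\psi_i$ and $\Phi$ along a step $s$ are within $C_0(\|s\|^2+\nu^2)$ of $\langle g_i,s\rangle$, with $C_0$ independent of $\beta$. Take $\beta=2C_0+1$. Comparing $s_i$ with $0$ in the third stage yields

$$\Phi(\alpha_{i+1})\le\Phi(\alpha_i)-\|s_i\|^2+C\nu^2.$$

Summing shows that the selected index has $\|s_i\|\le C\nu$. If $g_i\ne0$, comparing $s_i$ with $-(\|s_i\|+\nu)g_i/\|g_i\|$ gives $\nu\|g_i\|\le C\nu^2$. For small $c$, the output is $\epsilon$-stationary. ∎

### C. Analysis of optimal values

All our lower bounds use the following operation. We are given a problem $P$, any $k$ networks, and an output $\hat\alpha$. A *move* replaces $P$ by a problem $P'$ that has the same loss values at these networks, and for which $\hat\alpha$ misses the goal.

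**Lemma 2.** Suppose that, from some initial problem, $N$ successive moves can be made whatever networks and outputs are presented. Then every valid $k$-network objective has $\delta\le2/N$. If the moves can continue forever, no valid $k$-network objective exists.

*Proof.* At the current problem $P$, choose a $(\delta/2)$-minimizer $z$, and make a move against its networks and output. Then $L_{P'}(z)=L_P(z)$. The output is wrong for $P'$, so $z$ is not a $\delta$-minimizer for $P'$. Thus

$$V(P')<L_P(z)-\delta\le V(P)-\delta/2.$$

The claim follows because $V$ takes values in $[0,1]$. ∎

There is also a version for exact minimizers. Suppose a family of problems is closed under moves, and $L_P(z)$ attains its minimum jointly in $P$ and $z$. One move from a minimizing pair then produces an exact minimizer with wrong output. The families used in Theorems 2, 3 and 4(a) have compact parameter sets. Those bounds therefore also hold with $\delta=0$ for continuous objectives on compact $Z$.

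The next lemma constructs moves for quadratic training losses. It says that a few values $\langle w_i,Bx_i\rangle$ cannot rule out an increase of $\|Bx\|$.

**Lemma 3.** Let $B$ have $d\ge2k$ rows, and let $(w_i,x_i)$, $i\le k$, be given. Suppose $Q'\succeq0$ has rank at most $d$, and $Q'\succeq B^\top B$ on $X=\operatorname{span}\{x_i\}$. Then some $B'$ with $d$ rows satisfies $B'^\top B'=Q'$ and $\langle w_i,B'x_i\rangle=\langle w_i,Bx_i\rangle$ for all $i$.

*Proof.* Choose any $B''$ with $d$ rows and $B''^\top B''=Q'$. Let $\Pi$ be the projection onto $\operatorname{span}\{w_i\}$. The map $\Gamma:B''x\mapsto\Pi Bx$ is a well-defined contraction on $B''X$.

Since $d\ge2k$, there is an isometry $E:B''X\to\ker\Pi$. Then $\Gamma+E(I-\Gamma^\top\Gamma)^{1/2}$ is an isometry on $B''X$. Extend it to an orthogonal matrix $O$, and set $B'=OB''$. We have $\Pi B'=\Pi B$ on $X$. ∎

### D. A solvable bilevel model

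Fix a unit vector $b$ and $\kappa>1$. In this subsection the problem class is

$$L_t=\tfrac12\|w\|^2-\langle w,B\alpha\rangle,\qquad L_v=\tfrac12\|w\|^2+\tfrac12\|\alpha-b\|^2,\qquad\|B\|^2\le\kappa-1.\tag{6}$$

Here $\nabla\Phi(\alpha)=H\alpha-b$, where $H=I+B^\top B$ has its spectrum in $[1,\kappa]$.

**Theorem 2.** Let $\xi=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If $d,m\ge2k+5$ and $\epsilon\le\xi^{k+2}$, then no $k$-network objective is valid for $\epsilon$-stationarity on (6). If $\epsilon>2\xi^{j+1}$, then $2j$ networks suffice.

For $\kappa\ge2$, small $\epsilon$ and large dimensions, the number of networks needed is thus $\Theta(\sqrt\kappa\log(1/\epsilon))$.

*Proof.* For the upper bound, $Bv$ minimizes $L_t(\cdot,v)$, and $B^\top w$ minimizes $L_t(w,\cdot)+\frac12\|\cdot\|^2$. By Lemma 1, $2j$ networks therefore produce $Hb,\dots,H^jb$ to any prescribed accuracy. Their Chebyshev combination with $b$ has residual at most $2\xi^{j+1}$.

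For the lower bound, put $K=k+2$ and $\varrho=1/\mathcal T_K(\frac{\kappa+1}{\kappa-1})>\xi^K$, where $\mathcal T_K$ is the Chebyshev polynomial.

*The family.* Let $\lambda_0,\dots,\lambda_K$ be the extremal points of $\mathcal T_K$ rescaled to $[1,\kappa]$, with Lagrange polynomials $l_j$. Alternation of signs gives $\sum_j|l_j(0)|=1/\varrho$. Choose coordinates in which $b_j^2=\varrho|l_j(0)|$ for $0\le j\le K$, and let

$$H_0=\operatorname{diag}(\lambda_0,\dots,\lambda_K)\oplus\kappa I_K\oplus I.$$

Our family consists of all $B$ for which $H=O^\top H_0O$, with $O$ orthogonal and $Ob=b$. It is nonempty because $H_0-I$ has rank at most $d$. Interpolation and the Cauchy–Schwarz inequality give, for every member,

$$\|f(H)b\|\ge\varrho|f(0)|\quad\text{for all polynomials } f\text{ of degree at most }K.\tag{7}$$

Moreover, $A=\kappa I-H\succeq0$ vanishes on a $K$-dimensional subspace $F\perp b$. We show that this family is closed under moves.

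*A substitute for the networks.* Let $X=[b,x_1,\dots,x_r]$, with $r\le k+1$, have orthonormal columns spanning $b,\alpha_1,\dots,\alpha_k,\hat\alpha$. Among matrices $Y=[b,Y_1]$ of the same size with columns in $F^\perp$, minimize

$$\|Y\|_{\rm Fr}^2+N\|(Y^\top Y-I)_+\|_{\rm Fr}^2+N\|(Y^\top AY-X^\top AX)_+\|_{\rm Fr}^2.\tag{8}$$

Here $\|\cdot\|_{\rm Fr}$ is the Frobenius norm, and $(\cdot)_+$ is the positive part of a symmetric matrix.

The gradient of (8) has the form $YS+AYR$, with $S\succ0$ and $R\succeq0$. At a minimizer its last $r$ columns vanish. So $Y_1S_1+AY_1R_1$ has columns in $\operatorname{span}\{b,Ab\}$, where $S_1,R_1$ are the lower right $r\times r$ blocks.

Diagonalize $S_1$ and $R_1$ simultaneously by congruence. The range of $Y_1$ is then spanned by $r$ vectors of the form

$$(I+t_iA)^{-1}(c_i+c_i'A)b,\qquad t_i\ge0.$$

Thus every $\alpha$ in the range of $Y$ equals $q(A)^{-1}g(A)b$, where $q(a)=\prod_i(1+t_ia)$ and $\deg g\le r$. It follows that

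$$b-H\alpha=q(A)^{-1}f(H)b,\qquad f(\lambda)=q(\kappa-\lambda)-\lambda g(\kappa-\lambda).$$

We have $\deg f\le K$, $f(0)=q(\kappa)$ and $0\prec q(A)\preceq q(\kappa)I$. By (7),

$$\|HYv-b\|\ge\varrho\quad\text{for every }v.\tag{9}$$

The projection of $X$ onto $F^\perp$ has zero penalty in (8), so the minimum is at most $r+1$. Let $N\to\infty$ along a convergent subsequence of minimizers. The limit $Y$ satisfies (9), together with $Y^\top Y\preceq I$ and $Y^\top AY\preceq X^\top AX$.

*The move.* Choose an isometry $E:\mathbb R^{r+1}\to F$, and put $J=Y+E(I-Y^\top Y)^{1/2}$. Its columns are orthonormal, its first column is $b$, and $J^\top AJ=Y^\top AY$. It also satisfies (9), because $F$ is invariant under $H$.

Choose an orthogonal $O$ with $OX=J$, and set $H'=O^\top HO$. Then $X^\top H'X\succeq X^\top HX$. Lemma 3 supplies $B'$ with $I+B'^\top B'=H'$ and unchanged loss values. Finally,

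$$\|H'\hat\alpha-b\|=\|HO\hat\alpha-b\|\ge\varrho>\epsilon.$$

This is a move within the family, and Lemma 2 applies. ∎

## IV. Lower bounds for architecture search

We now return to the class $\mathcal P$.

### A. Search for an optimal architecture

**Theorem 3.** Let $2^m\ge d+2$ and $\epsilon\le0.09$. The least number of networks in an objective valid for $\epsilon$-optimality is exactly $d+1$.

*Proof.* Theorem 1(a) gives the upper bound. Let $k\le d$.

By a volume argument, the unit ball of $\mathbb R^m$ contains $d+2$ points at mutual distance at least $\frac12$. Center at them translates $b_1,\dots,b_{d+2}$ of a fixed smooth radial bump, with range $[0,1]$ and disjoint supports. For an index $s$, unit vectors $e_j$ and numbers $c_j\in[-1,1]$, let

$$L_t=\tfrac12\|w\|^2-\tfrac12\sum_{j\ne s}b_j(\alpha)\big(\sin\langle e_j,w\rangle-c_j\big).$$

Let $h(b)$ solve $h=\frac b2\cos h$, and put $\chi(b)=\sqrt{1+h(b)^2}-1$. The function $\chi$ is smooth on $[0,1]$, and $\chi(0)=0$. Since $h(1)>0.44$, we have $\chi(1)>0.09$. Use the fixed validation loss

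$$L_v=\sqrt{1+\|w\|^2}-1-\sum_j\chi(b_j(\alpha)).$$

These problems belong to $\mathcal P$. On the support of $b_j$ with $j\ne s$, we have $w^*=h(b_j)e_j$. Elsewhere $w^*=0$. Therefore $\Phi=-\chi(b_s)$.

The points $\alpha_1,\dots,\alpha_k,\hat\alpha$ miss the support of some $b_{s'}$. If $s'=s$, the output is already wrong, and we keep the problem.

Otherwise, choose an affine hyperplane $\{\langle e,w\rangle=a\}$, with $\|e\|=1$, that contains $w_1,\dots,w_k$. This is possible because $k\le d$. Delete term $s'$ from $L_t$, and insert term $s$ with $e_s=e$ and $c_s=\sin a$. Both terms vanish at all $k$ networks.

In the new problem, $\Phi(\hat\alpha)=0$ and $\min\Phi<-0.09$. The family is closed under moves, so Lemma 2 applies. ∎

The same proof applies to a finite search space of $N$ architectures, where it shows that at least $\min\{N-1,d+1\}$ networks are needed. Training every candidate separately uses $N$.

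### B. Search for a stationary architecture

Put $T=\lfloor\epsilon^{-2}\rfloor$ and $p=\min\{d,m\}$.

**Theorem 4.** Let $p\ge C\epsilon^{-4}\log(1/\epsilon)$ and $k\le p/2$. If a $k$-network objective is valid for $\epsilon$-stationarity with tolerance $\delta$, then

$$\text{(a)}\quad k>T/2,\qquad\qquad\text{(b)}\quad\delta\le2^{2-T}.$$

Both statements hold even if $L_t$ is known to be quadratic with $\nabla^2_{ww}L_t=I$.

By Theorem 1(b), the bound on $k$ is tight up to a constant. The bound on $\log(1/\delta)$ is tight up to a factor of order $\log(1/\epsilon)$.

In our hard problems, a stationary point must be large along $T$ special directions. The validation loss has wells along these directions and along others. A quadratic penalty, which acts through the trained weights, neutralizes the other wells. A move neutralizes some special directions and introduces new ones.

We work in rescaled variables $x\in\mathbb R^n$, with $T\le n\le p-1$. All constants in the construction are independent of $\ell$.

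**Gates.** Split $\mathbb R^n$ into coordinate blocks $E_1,\dots,E_T$ of dimension at least $\lfloor n/T\rfloor$, and write $x^j$ for the components of $x$. Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define

$$G_j(x)=\theta(\|x^j\|)\;\theta\Big(3\sum_{i<j}\theta(\|x^i\|/2)^2\Big).$$

These gates have disjoint supports, because $\|x^j\|\le2$ forces all later gates to vanish near $x$.

On the support of $G_j$, the inner sum is at most $2/3$. Its squared gradient norm is at most a constant times the sum itself, and its Hessian is block diagonal and bounded. Hence, for any unit vectors $u_j\in E_j$, the function

$$-2\sum_jG_j(x)\langle u_j,x\rangle\tag{10}$$

has its value, gradient and Hessian bounded by an absolute constant $C_D$. Set

$$M=\lceil C_D\rceil+21,\qquad\lambda=32M,\qquad\rho=8M\sqrt T,\qquad s=128\rho^2,\qquad\mu=\frac1{8Ms}.$$

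**Wells.** Fix a smooth $\Upsilon$ with $-M\le\Upsilon'\le0$, such that $\Upsilon=0$ on $[-\frac14,\frac14]$ and $\Upsilon'(y)=-M$ for $|y|\ge\frac12$. Then $|\Upsilon'(y)|\le4M|y|$.

Fix a smooth $\zeta$ with $0\le\zeta'\le1$, such that $\zeta(r)=r$ for $r\le1$ and $\zeta$ is constant for $r\ge2$. The map $\pi(x)=\rho\,\zeta(\|x\|/\rho)\,x/\|x\|$ is the identity on the ball of radius $\rho$. It satisfies $\|\pi\|\le2\rho$, $\|\nabla\pi\|\le1$ and $\|\nabla^2\pi\|\le C/\rho$.

Let $\mathcal U$ be a finite set of unit vectors whose pairwise inner products are at most $\mu$ in absolute value. Put

$$W(x)=\sum_{u\in\mathcal U}\Upsilon(\langle u,\pi(x)\rangle).$$

Call $u$ *active* at $x$ if $|\langle u,\pi(x)\rangle|\ge\frac14$. Any set of at most $s+1$ vectors of $\mathcal U$ has a Gram matrix of norm at most $2$. If $s+1$ vectors were active, we would get $(s+1)/16\le8\rho^2=s/16$. So at most $s$ vectors are active at any point. The same Gram bound now gives

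$$|W|\le C\rho^2,\qquad\|\nabla W\|\le C\rho,\qquad\|\nabla^2W\|\le C,\tag{11}$$

whatever the size of $\mathcal U$.

**The problems.** Choose orthonormal vectors $u_1,\dots,u_T\in\mathcal U$, called the *path*. Write $y_j=\langle u_j,x\rangle$, and let $x_\perp$ be the part of $x$ orthogonal to the path. With $y_0=6x_0$, define a quadratic form in $(x_0,x)$ by

$$Q=\lambda\|x_\perp\|^2+\sum_{j=1}^T\sigma_j(y_j-y_{j-1})^2.$$

We use two kinds of problem.

- In a *gate problem*, all $\sigma_j=0$. The set $\mathcal U$ is orthonormal, each of its vectors lies in one block, and $u_j\in E_j$. The function $D$ is (10).
- In a *spring problem*, each $\sigma_j\in\{1,2\}$, and $D=0$.

Take any $B\in\mathbb R^{d\times(n+1)}$ with $B^\top B=Q$, so that $\|B\|\le C$. Writing $\tilde x=(1,x)$, set

$$l_t=\tfrac12\|w\|^2-\langle w,B\tilde x\rangle,\qquad l_v=\mathcal H(w)+\tfrac12\|x\|^2+W(x)+D(x).$$

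Here $\mathcal H(w)$ equals $\frac12\|w\|^2$ for $\|w\|\le R$, and $R\|w\|-R^2/2$ otherwise. To choose $R$, fix $C_1\ge1$ with $\|\nabla(W+D)\|\le C_1\rho$. Then take $R=C\rho$ so large that $\|B\tilde x\|<R$ whenever $\|x\|\le2C_1\rho$. The bilevel objective is

$$\phi(x)=\mathcal H(B\tilde x)+\tfrac12\|x\|^2+W(x)+D(x).$$

Finally, put $\eta=2\epsilon$ and $L_t(w,\alpha)=\eta^2l_t(w/\eta,\alpha/\eta)$, and define $L_v$ likewise. Only $n$ coordinates of $\alpha$ are used. Since $\eta\rho\le C$, the bounds (11) show that these problems lie in $\mathcal P$. The condition $\|\nabla\Phi\|\le\epsilon$ becomes $\|\nabla\phi\|\le\frac12$.

**Lemma 4.** For both kinds of problem, $\|\nabla\phi(x)\|\le\frac12$ implies $\|x\|<\rho$ and $y_j\ge6$ for every $j$.

*Proof.* By convexity,

$$\langle x,\nabla_x\mathcal H(B\tilde x)\rangle\ge\mathcal H(B\tilde x)-36.$$

For $\|x\|\ge2C_1\rho$, this gives $\langle x,\nabla\phi\rangle\ge\frac12\|x\|^2-36$.

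For $\rho\le\|x\|\le2C_1\rho$, we use $\mathcal H(B\tilde x)\ge16M\|x_\perp\|^2$. The active vectors off the path satisfy

$$\sum_u\langle u,x\rangle^2\le4\|x_\perp\|^2+2sT\mu^2\|x\|^2.$$

Since $\nabla\pi(x)x=\zeta'(\|x\|/\rho)x$, it follows that

$$|\langle x,\nabla W\rangle|\le M\sqrt T\|x\|+16M\|x_\perp\|^2+\tfrac18\|x\|^2.$$

Together with $\|\nabla D\|\le M$, this again gives $\langle x,\nabla\phi\rangle\ge\frac12\|x\|^2-36$. In both ranges that quantity exceeds $\|x\|$. Hence $\|x\|<\rho$.

The wells off the path contribute at most $Ms\mu=\frac18$ to $\langle u_j,\nabla\phi\rangle$ in absolute value. So, with $\sigma_{T+1}=0$, the numbers

$$g_j=y_j+\Upsilon'(y_j)+\sigma_j(y_j-y_{j-1})+\sigma_{j+1}(y_j-y_{j+1})+\langle u_j,\nabla D\rangle$$

satisfy $|g_j|<1$.

*Spring problems.* If the smallest $y_j$ were at most $-\frac12$, it would have $g_j\le-M$. Thus all $y_j>-\frac12$. Suppose $j$ is the first index with $y_j<6$. If $y_j\le\frac12$, then $g_j\le\frac12-\frac{11}2+2=-3$. Otherwise $g_j\le6-M+13\le-2$. Both cases are impossible.

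*Gate problems.* Orthonormality gives

$$\langle x_\perp,\nabla\phi\rangle\ge(\lambda-4M)\|x_\perp\|^2-C_D\|x_\perp\|,$$

so $\|x_\perp\|\le\frac14$. If $|y_j|\ge\frac12$, then $|g_j|<1$ forces $y_j\ge M-C_D-1\ge6$.

Suppose $j$ is the first index with $|y_j|<\frac12$. Then $\|x^j\|<1$, and all earlier blocks have norm at least $6$. Near $x$, we therefore have $G_j=1$, and all other gates vanish. Hence $g_j\le\frac12-2$, a contradiction. ∎

*Proof of Theorem 4.* Take $n=p-1$. Let $(w_i,x_i)$ and $\hat x$ be the rescaled networks and output, and put $X=\operatorname{span}\{\tilde x_i\}$.

The values $W(x_i)$ do not change if we delete from $\mathcal U$ a vector that is inactive at every $x_i$. They also do not change if we add a vector orthogonal to every $x_i$.

(a) Let $k\le T/2$. We show that the gate problems are closed under moves.

The gates have disjoint supports, so at least $T/2$ of them vanish at every $x_i$. At most $ks\le Ts/2$ vectors are active at some $x_i$. Hence there is a block $E_r$ whose gate vanishes at every $x_i$ and which contains at most $s$ of these active vectors.

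Delete all vectors of $\mathcal U$ in $E_r$ except these and $u_r$. Since $\dim E_r\ge s+k+3$, some unit vector $u_r'\in E_r$ is orthogonal to the remaining vectors, to all $x_i$, and to $\hat x$. Add it to $\mathcal U$, and let it replace $u_r$ on the path. The vector $u_r$ stays in $\mathcal U$.

Neither $W(x_i)$ nor $D(x_i)$ changes, so the validation values are preserved. On $X$ we have $Q'-Q=\lambda y_r^2\ge0$, so Lemma 3 preserves the training values. The output is orthogonal to $u_r'$, and is therefore wrong by Lemma 4. Lemma 2 proves (a).

(b) We use spring problems, and read $(\sigma_1-1,\dots,\sigma_T-1)$ as a binary counter. It starts at zero, and each move increases it by one.

Let $r$ be the largest index with $\sigma_r=1$. Delete all vectors that are off the path and inactive at every $x_i$. At most $ks+T$ vectors remain.

Choose unit vectors $u_r',\dots,u_T'$ in turn. Each is to be orthogonal to the $x_i$, to $\hat x$, to the old path and to the earlier choices. Each must also have inner product at most $\mu$ in absolute value with every remaining vector.

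Such choices exist. The orthogonality conditions leave a subspace of dimension at least $p/4$. By the standard spherical cap bound, a random unit vector in it violates the last requirement with probability at most $2(ks+T)e^{-p\mu^2/8}$. This is less than $1$, because $\mu=c/T$, $k\le p/2$ and $p\ge CT^2\log T$.

Add these vectors to $\mathcal U$, and let them replace $u_r,\dots,u_T$ on the path. Set $\sigma_r'=2$, and $\sigma_j'=1$ for $j>r$. The validation values are preserved. On $X$ the new path coordinates vanish, so in terms of the old coordinates,

$$\begin{aligned}Q'-Q&\ge\lambda\sum_{j\ge r}y_j^2+2y_{r-1}^2-(y_r-y_{r-1})^2-2\sum_{j>r}(y_j-y_{j-1})^2\\&\ge(\lambda-8)\sum_{j\ge r}y_j^2\ \ge\ 0.\end{aligned}\tag{12}$$

Lemma 3 preserves the training values. The output is orthogonal to $u_T'$, so it is wrong by Lemma 4.

The counter allows $2^T-1$ moves. Lemma 2 gives $\delta\le2/(2^T-1)\le2^{2-T}$. ∎

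**Consequence for descent guarantees.** Starting from a unit objective gap, the descent lemma guarantees gradient norm $\tau$ within about $2\beta/\tau^2$ iterations. By (5), this bound is at least $2^{T-2}$ for every objective covered by Theorem 4 whose $\tau$-critical points are all correct.

**Consequence for min-max problems.** Lemma 4 also holds with $R=\infty$. In that case,

$$\phi(x)=\max_w\big[\tfrac12\|x\|^2+W(x)+D(x)-l_t(w,x)\big].$$

The moves preserve the values of this payoff. Theorem 4 therefore also holds for smooth nonconvex–strongly-concave min-max problems.

### C. Search with sampled objectives

An objective may average over infinitely many networks, with only a few sampled at each step. We now drop all limits on the number of networks, and measure instead how strongly the objective responds to their losses.

Say that a real-valued objective has *sensitivity* $S\ge1$ if the following holds. For each $P$ and each $1$-minimizer $z$, there is a probability measure $\nu$ on networks such that

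$$|L_{P'}(z)-L_P(z)|\le S\left\|\frac{L_t'-L_t}{1+\|w\|^2+\|\alpha\|^2}\right\|_{L^2(\nu)}$$

for every $P'$ with the same validation loss. This includes expectations of Lipschitz functions of the losses at randomly drawn networks of bounded norm. We keep the normalization $V(P)\in[0,1]$.

**Theorem 5.** Let $p\ge C\epsilon^{-2}$. There is a finitely supported distribution on $\mathcal P$ with the following property. For every objective of sensitivity $S$ and every $\delta\in(0,1]$, the probability that all $\delta$-minimizers have $\epsilon$-stationary output is at most

$$\frac1\delta\Big(2^{1-T}+\frac{CS}{\epsilon\sqrt p}\Big).$$

The distribution does not depend on the objective, so the bound also holds for randomly chosen objectives. A constant success probability thus requires $\delta\le C2^{-T}$ or $S/\delta\ge c\epsilon\sqrt p$.

*Proof.* Use spring problems with $n=\lfloor p/2\rfloor-1$, and let $\mathcal U$ be the entire coordinate basis. The validation loss is then fixed.

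Run the binary counter, choosing $u_r',\dots,u_T'$ as uniformly random distinct basis vectors off the current path. Let $X\subset\mathbb R^{n+1}$ be their orthogonal complement. By (12), the restriction of $Q'-Q$ to $X$ is positive semidefinite. Its rank is at most $T+1$, since it depends only on $y_{r-1},\dots,y_T$.

The orthogonal complement of the range of $B$ has dimension at least $p/2$. Let $F$ be spanned by $T+1$ random members of an orthonormal basis of this complement. Choose $\Sigma:X\to F$ with $\Sigma^\top\Sigma=(Q'-Q)|_X$. The map $B+\Sigma$ has Gram form $Q'$ on $X$, so it extends to a matrix $B'$ with $B'^\top B'=Q'$. This defines the next problem $P'$.

Write $\Pi$ for orthogonal projections. For fixed $(w,x)$,

$$|\langle w,(B'-B)\tilde x\rangle|\le C\big(\|\Pi_Fw\|\,\|\tilde x\|+\|w\|\,\|\Pi_{X^\perp}\tilde x\|\big).$$

The mean square of the right side is at most $C(T/p)\|w\|^2\|\tilde x\|^2$.

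Condition on $P$, and fix a $\sqrt{T/p}$-minimizer $z$ for it. After rescaling, the sensitivity bound gives

$$\mathbb E\,L_{P'}(z)\le V(P)+CS\sqrt{T/p}.$$

By Lemma 4, the output $\hat x$ of $z$ can be correct for $P'$ only if $\|\hat x\|<\rho$ and $\langle u_T',\hat x\rangle\ge6$. This has probability at most $CT/p$.

Call $P'$ a *success* if all its $\delta$-minimizers have correct output. We always have $V(P')\le L_{P'}(z)$. If $P'$ is a success and $\hat x$ is wrong for it, then $V(P')<L_{P'}(z)-\delta$. Hence

$$\mathbb E\,V(P')\le V(P)+CS\sqrt{T/p}-\delta\Pr(P'\text{ is a success}).$$

Take expectations and sum over the $2^T-1$ steps. Since $V\in[0,1]$, the problem obtained after a uniformly random step has the stated property. ∎

## V. Conclusion

We have determined the cost of replacing bilevel architecture search by the minimization of loss values over coupled networks. The cost is $d+1$ networks for near optimality, $\Theta(\epsilon^{-2})$ networks for stationarity in high dimension, and $\Theta(\sqrt\kappa\log(1/\epsilon))$ networks for quadratic problems. In particular, no fixed number of additional copies can replace the maximizing network in (3).

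These are worst-case statements about objectives on a smooth problem class. They leave room for the empirical success of RARTS on particular search spaces. The precision bound limits what objective values and the descent lemma can certify, and is not a running time bound for every iteration scheme. Two questions remain open: the logarithmic gap in the precision, and the number of networks needed for stationarity when $m$ is small and $d$ is large.
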